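\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}

\title{Exact Sequential Posterior Sampling in Subcubic Time\\
for Well-Fitting Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling needs a new posterior draw after every observation, and each draw decides what is observed next. For $n$ rounds of a Gaussian linear model with $\ell$ features, standard exact methods cost order $\ell\min\{\ell,n\}$ per round. We give an exact sampler that uses $O(\ell\min\{\ell,n\}^{0.545})$ real arithmetic operations per round, amortized and in expectation. The bound relies on fast matrix multiplication and holds when the standardized prediction errors have constant size on average, as they do when the data come from the model. It needs no assumption on the inputs, the noise level or the condition number. For a Gaussian process whose prior paths can be drawn and evaluated exactly, the total cost falls from $n^3$ to $n^{2.545}$. We also prove lower bounds for $n=\ell$, assuming the online matrix--vector conjecture in the same model of computation. Maintaining the exact posterior mean costs $\ell^{2-o(1)}$ per round, even on data from the model, so sampling is polynomially easier than computing the mean. Sampling itself costs $\ell^{3/2-o(1)}$ per round on worst-case well-fitting data that include noise-free observations.
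\end{abstract}

\section{Introduction}

Gaussian processes (GPs) and Bayesian linear models are often used inside a loop. An algorithm draws a function from the posterior, acts as if that function were the truth, observes the result and draws again. Thompson sampling is the best known example \cite{thompson,russo}. Such an algorithm never asks for the posterior mean or covariance. Nevertheless, the usual exact implementations maintain these moments, or solve a linear system of the same size, in every round.

Wilson et al.\ \cite{wilson} showed how much can be gained by working with sample paths instead of moments. Using Matheron's rule, they removed the cubic dependence on the number of test locations. The dependence on the data remains. Each new observation brings a solve of quadratic cost, so $n$ rounds cost $n^3$. Faster batch algorithms do not apply, because the next input is unknown until the current draw has been delivered.

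We show that exact draws can be had for less, whereas exact means cannot, unless a standard complexity conjecture fails. Our starting point is a device from geostatistics: a linear combination of old draws, with coefficients of unit length chosen to reproduce the new data, is an exact draw from the new posterior \cite{hu,bardossy}. Used directly, this consumes many old draws for each new one. The main observation of this paper is that almost all of them can be recovered. After a low-rank rotation they are independent centered draws from the updated posterior, and they are independent of everything that has been released, even when the data were chosen adaptively.

For $\ell$ features and $\ell$ rounds of well-fitting data, this lowers the cost per round from $\ell^2$ to $\ell^{1.545}$. A reduction in the opposite direction shows that an exponent below $3/2$ on all such data, noise-free observations included, would refute the same conjecture.

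\section{Review of sequential Gaussian inference}
\label{sec:review}

Let $f\sim\GP(0,k)$ have continuous paths on a separable metric space $\mathcal X$. An observation is a triple $(x_t,\sigma_t,y_t)$, modeled as $y_t\sim\Nor(f(x_t),\sigma_t^2)$. Write $\mu_t$ and $k_t$ for the posterior mean and covariance given the first $t$ observations. We allow $\sigma_t=0$, and require only that the predictive variance $\nu_t=k_{t-1}(x_t,x_t)+\sigma_t^2$ be positive.

The interaction lasts for a known number $n$ of rounds. In round $t$, an \emph{environment} chooses $(x_t,\sigma_t,y_t)$ and the sampler returns a function $f_t$. The environment may use private randomness and all of the functions $f_1,\dots,f_{t-1}$. It does not see the sampler's internal state, and it need not follow the model.

\begin{definition}
A sampler is \emph{exact} if, for every environment and every $t$, the conditional law of $f_t$ given $f_1,\dots,f_{t-1}$ and the environment's private randomness is $\GP(\mu_t,k_t)$.
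\end{definition}

Running times will depend on the data through a single number, the \emph{misfit}
\begin{equation}
\label{eq:misfit}
Q=\sum_{t=1}^n\frac{(y_t-\mu_{t-1}(x_t))^2}{\nu_t}=y\T(K+D)^{-1}y,
\end{equation}
where $K$ is the kernel matrix of the inputs and $D=\operatorname{diag}(\sigma_t^2)$. This is the data-fit term of the log marginal likelihood. We call an environment \emph{well-fitting} if $\E Q^2=O(n^2)$. We call it \emph{model-generated} if it draws a hidden function from the prior, chooses $x_t$ and $\sigma_t$ using only the past rounds and independent randomness, and draws $y_t$ from the likelihood. Model-generated environments are well-fitting, and Section~\ref{sec:applications} gives further examples.

We count real arithmetic operations, square roots, comparisons and standard normal variates at unit cost.

\subsection{Function-space updates}

Matheron's rule \cite{journel,wilson} turns a prior path $g$ and simulated noise $\xi\sim\Nor(0,D)$ into the posterior draw
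\begin{equation}
\label{eq:matheron}
g(\cdot)+k(\cdot,X)(K+D)^{-1}\bigl(y-g(X)-\xi\bigr).
\end{equation}
By the \emph{function-space setting} we mean that an oracle can evaluate $k$, create independent exact prior paths, and evaluate those paths. Draws are stored as linear combinations of prior paths and kernel sections $k(\cdot,x_t)$. The environment sees the function, but not this representation. Applying \eqref{eq:matheron} in each round takes $O(n^2)$ oracle calls and $O(n^3)$ operations in total.

\subsection{Weight-space updates}

In the \emph{weight-space setting}, $f(x)=w\T x$ with $w\sim\Nor(0,I_\ell)$. Here $x_t\in\R^\ell$ is the feature vector of the $t$-th input, and the sampler returns a whole weight vector. Recursive least squares \cite{plackett}, in square-root form \cite{andrews}, costs $O(\ell^2)$ per round, and \eqref{eq:matheron} costs $O(\ell n)$ per round when $n\le\ell$. We put
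\[
m=\min\{\ell,n\}\ \text{ in weight space},\qquad m=n\ \text{ in function space}.
\]
The standard cost per round in weight space is thus $O(\ell m)$.

Many methods save time by changing the distribution. Examples are sparse and interpolated GPs \cite{vakili,stanton}, ensemble Kalman filters \cite{evensen} and stochastic gradient methods \cite{lee,lin}. Among exact methods, dynamic matrix inversion is subquadratic when one entry or one column changes \cite{sankowski,brand}, but a new observation changes the precision matrix by a dense rank-one term. Closest to our question is the work of Jiang, Peng and Weinstein \cite{jiang} on least squares under row insertions. They show that low-accuracy solutions can be maintained in roughly linear amortized time. They also show that high-accuracy solutions need nearly quadratic time, under the conjecture recalled in Section~\ref{sec:lower}.

\paragraph{Motivation.}
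An exact draw has exactly the right mean, which suggests that it belongs with the high-accuracy problems. Yet a single draw reveals that mean only through a large amount of noise, which suggests the opposite. This leaves us to ask: \emph{how much does an exact draw cost when the moments are not needed?}

\section{Sampling by mixing old draws}

We proceed in three steps: (i) we condition without using any covariance, (ii) we recycle the draws that this consumes, and (iii) we bound the cost from above and below. For a row of functions $Z=(z_1,\dots,z_q)$, write $Za=\sum_j a_jz_j$, and write $Z(x)$ for the row of their values at $x$.

\begin{lemma}[Mixing rule]
\label{lem:mix}
Let $z_1,\dots,z_q$ be independent draws from $\GP(0,c)$. Fix inputs $X$, a noise covariance $D$ such that $S=c(X,X)+D$ is invertible, and a vector $r$. Let $Y$ have columns $z_j(X)+\xi_j$, with independent $\xi_j\sim\Nor(0,D)$, and let $a$ be a function of $Y$. On the event
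\[
Ya=r,\qquad \|a\|=1,
\]
the conditional law of $Za$ given $Y$ is the posterior of $\GP(0,c)$ given the responses $r$.
\end{lemma}

\begin{proof}
Put $H=c(\cdot,X)S^{-1}$ and $R=Z-HY$. The entries of $R$ are independent centered posterior draws. They are uncorrelated with $Y$, and hence independent of it. On the stated event, $Za=Hr+Ra$. The first term is the posterior mean. Given $Y$, the second is a centered posterior draw, because $\|a\|=1$.
\end{proof}

This rule is not ours. Unit-length combinations of Gaussian fields underlie Hu's gradual deformation method \cite{hu}, and B\'ardossy and H\"orning \cite{bardossy} use them for conditioning under the name \emph{random mixing}. What matters here is that Matheron's update $H$ appears in the proof but not in the computation.

\subsection{Pathwise updates with a recycled pool}
\label{sec:algorithm}

Fix $\tau\in[0,1)$, which sets the amount of misfit that the sampler is tuned for. Well-fitting data correspond to $\tau=0$. Let
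\[
\theta=\tfrac{1-\tau}{2},\qquad
b=\text{the largest power of two that is at most } m^\theta,\qquad
q=2\lceil m/b\rceil,\qquad P=bq .
\]
Then $q\ge 2b$ and $2m\le P\le4m$.

The sampler divides the rounds into blocks of length at most $b$. When a block begins after round $s$, the sampler holds $\mu_s$ and a \emph{pool} $Z$ of $P$ independent draws from $\GP(0,k_s)$. The pool is split into $b$ groups of size $q$. The first pool consists of prior draws. Each block starts with an empty vector $r$ and an empty matrix $Y$, and its $i$-th round $t=s+i$ runs as follows.

\begin{enumerate}
\item \textbf{Simulate.} Append $y_t-\mu_s(x_t)$ to $r$. Append the row $Z(x_t)+\sigma_t\xi_t\T$ to $Y$, where $\xi_t\sim\Nor(0,I_P)$. Let $Y_i\in\R^{i\times q}$ consist of the columns of $Y$ in group $i$, and put $a^\circ=Y_i\T(Y_iY_i\T)^{-1}r$.

\item \textbf{Mix.} If $i<b$ and $a^\circ$ exists with $\|a^\circ\|\le1$, add a null vector of $Y_i$ to $a^\circ$ so that the sum has unit length. Regard the sum as a vector $a_i\in\R^P$ supported on group $i$. Return $f_t=\mu_s+Za_i$.

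\item \textbf{Recycle.} Otherwise, close the block. Compute $\mu_t$ and $2b+1$ new draws from $\GP(0,k_t)$ by the standard formulas, treating the block's observations as one batch. Return $\mu_t$ plus one of these draws. Choose $V\in\R^{P\times(P-2b)}$ with orthonormal columns such that
\begin{equation}
\label{eq:recycle}
YV=0,\qquad a_j\T V=0\quad\text{for all } j<i .
\end{equation}
The next pool consists of $ZV$ and the other $2b$ new draws.
\end{enumerate}
The null vector and $V$ are chosen by fixed deterministic rules. Entries of $Y$ are computed lazily, on a schedule given in Appendix~\ref{app:cost}.

The two conditions in \eqref{eq:recycle} have different roles. The first makes Matheron's update vanish on $ZV$, so these functions are already conditioned on the block. The second removes the directions that the environment has seen. A full block uses nearly the whole pool, yet only $2b$ of its $P$ members have to be replaced.

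\begin{proposition}
\label{prop:exact}
In both settings, the sampler above is exact.
\end{proposition}
\begin{proof}
Appendix~\ref{app:exact}.
\end{proof}

Exactness does not depend on the misfit. Surprising data only cause blocks to close sooner.

\subsection{Cost bounds}

Let $\omega_\theta\ge2$ be the exponent of multiplying a $v\times v$ matrix by a $v\times v^\theta$ matrix. It is convex in $\theta$ and does not change when the three dimensions are permuted \cite{lotti}. Le Gall and Urrutia \cite{legall} proved that $\omega_{1/2}<2.0442$ and that $\omega_\theta=2$ for $\theta\le0.31$. Define
\[
\rho(\tau)=\omega_\theta-1-\theta,\qquad\theta=\tfrac{1-\tau}2 .
\]
Then $\rho(0)<0.545$, and $\rho(\tau)=(1+\tau)/2$ for $\tau\ge0.38$.

\begin{theorem}
\label{thm:upper}
Fix $\tau\in[0,1)$ and $\eps,C>0$. Against any environment with $\E Q^2\le Cn^2m^{2\tau}$, the exact sampler of Section~\ref{sec:algorithm} has the following expected total cost, including initialization.
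\begin{enumerate}
\item[(a)] In weight space, it uses $O(n\,\ell\,m^{\rho(\tau)+\eps})$ operations.
\item[(b)] In function space, it uses $O(n^{2+\rho(\tau)+\eps})$ operations and $O(n^2)$ oracle calls. Each draw is a combination of $O(n)$ prior paths and kernel sections in expectation.
\end{enumerate}
The implied constants depend only on $\tau$, $\eps$ and $C$. For well-fitting environments, the two operation counts are $O(n\ell m^{0.545})$ and $O(n^{2.545})$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:cost}.
\end{proof}

Neither the spectrum of the kernel nor the noise level appears in these bounds. Any subcubic multiplication algorithm gives some gain: with Strassen's, the exponent $0.545$ becomes $0.904$. A recent preprint \cite{openai} reports that $\omega_{0.465}=2$ and $\omega_{0.709}<2.092$. By convexity these bounds give $\rho(0)<0.514$. We do not rely on them.

\subsection{Lower bounds}
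\label{sec:lower}

In the \emph{online matrix--vector problem} (OMv), an algorithm receives $M\in\{0,1\}^{N\times N}$ and then $N$ vectors in $\{0,1\}^N$. It must output the Boolean product of $M$ with each vector before it sees the next. The OMv conjecture \cite{henzinger} states that, for every $\delta>0$, no algorithm with error probability at most $1/3$ does this in time $O(N^{3-\delta})$. We take the conjecture in the model of computation fixed in Section~\ref{sec:review}.

\begin{theorem}
\label{thm:lower}
Consider the weight-space setting with $n=\ell$. Fix $\tau\in[0,1)$ and $\eps>0$. Each of the following would refute the OMv conjecture.
\begin{enumerate}
\item[(a)] An exact sampler with expected total cost $O(\ell^{(5+\tau)/2-\eps})$ against every environment with $Q\le\ell^{1+\tau}$, where noise-free observations are allowed.
\item[(b)] An algorithm that returns the exact posterior mean of $w$ in every round, with expected total cost $O(\ell^{3-\eps})$ against every model-generated environment with $\sigma_t=1$ and $\|x_t\|\le2$.
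\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

Part (b) is a version, for model-generated data, of the high-accuracy lower bound in \cite{jiang}. Our reduction also borrows from that paper the idea of amplifying accuracy by iterative refinement. Part (a) needs a different source of information, since draws are noisy. We confine the posterior to the graph of a multiple of $M$, so that every draw is a vector together with its exact image. One observation then moves the mean a distance $\eta$ in a chosen direction. The average of $B$ draws finds this direction to constant accuracy once $B\eta^2$ is of order $\ell$. For well-fitting data we can afford $\eta^2\approx B$, so about $\sqrt\ell$ rounds do the work of one matrix--vector product.

The table collects the exponents of $\ell$ in the cost per round for $n=\ell$, up to an arbitrarily small $\eps$. The lower bounds are conditional and refer to the environments of Theorem~\ref{thm:lower}.

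\begin{center}
\begin{tabular}{lccc}
\toprule
Task & Standard & Theorem~\ref{thm:upper} & Lower bound\\
\midrule
Exact mean & $2$ & -- & $2$\\
Exact draw, well-fitting data & $2$ & $1.545$ & $3/2$\\
Exact draw, misfit $\ell^{1+\tau}$ with $0.38\le\tau<1$ & $2$ & $(3+\tau)/2$ & $(3+\tau)/2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Applications}
\label{sec:applications}

\paragraph{Thompson sampling with unchanged behavior.}
Let each input be chosen by optimizing the latest draw. By Proposition~\ref{prop:exact}, the joint law of all actions and rewards is that of ordinary Thompson sampling. Regret bounds such as those of \cite{russo} therefore hold with no additional error term. Suppose that the environment is model-generated. Exactness implies that a draw carries no information about the hidden function beyond the data. Hence the terms of \eqref{eq:misfit} are squares of independent standard normals, and $\E Q^2=n^2+2n$. Theorem~\ref{thm:upper} applies with $\tau=0$. The cost of optimizing the draws is additional.

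\paragraph{Fixed objectives and adversarial rewards.}
When all $\sigma_t$ are positive, $Q$ is the optimal value of kernel ridge regression:
\[
Q=\min_h\Bigl\{\|h\|_k^2+\sum_{t=1}^n\frac{(y_t-h(x_t))^2}{\sigma_t^2}\Bigr\},
\]
where $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space. An environment is thus well-fitting if $y_t=h(x_t)+e_t$ with $\|h\|_k^2=O(n)$ and $\E(e_t/\sigma_t)^4=O(1)$. Taking $h=0$ covers arbitrary bounded rewards at a fixed noise level.

\paragraph{Rescaled posteriors.}
To draw from $\GP(\mu_t,c\,k_t)$ for a fixed $c>0$, give the sampler the responses $y_t/\sqrt c$ and multiply its output by $\sqrt c$. This divides $Q$ by $c$. Inflating the variance, as in \cite{agrawal}, therefore preserves our bounds. Shrinking it by the factor $m^{-\tau}$ turns well-fitting data into data with misfit of order $nm^\tau$. In this sense, $\tau$ interpolates between drawing from the posterior and computing its mean.

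\section{Conclusion}

Old posterior draws can be mixed into exact new ones and then reused almost in full. For well-fitting data, this removes the cubic cost of sequential Gaussian sampling. Under the OMv conjecture it also gives a formal sense in which the pathwise view is cheaper than the moment-based one: on model-generated data, exact draws cost polynomially less than exact means.

Several things remain open. For well-fitting data, the exponents $3/2$ and $1+\rho(0)$ coincide only if $\omega_{1/2}=2$. Our lower bound for draws is proved for $n=\ell$, and uses noise-free observations with adversarial responses. Constant noise, model-generated data or much longer horizons might allow faster samplers. The function-space result needs exact prior paths. Finally, we have counted exact arithmetic operations, and have not studied rounding errors or practical speed.

\begin{thebibliography}{99}
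\small
\bibitem{agrawal} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.
\bibitem{andrews} A.~Andrews. A square root formulation of the Kalman covariance equations. \emph{AIAA Journal}, 6, 1968.
\bibitem{bardossy} A.~B\'ardossy and S.~H\"orning. Random mixing: an approach to inverse modeling for groundwater flow and transport problems. \emph{Transport in Porous Media}, 114, 2016.
\bibitem{bischof} C.~Bischof and C.~Van Loan. The WY representation for products of Householder matrices. \emph{SIAM J. Sci. Stat. Comput.}, 8, 1987.
\bibitem{brand} J.~van den Brand, D.~Nanongkai and T.~Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. \emph{FOCS}, 2019.
\bibitem{evensen} G.~Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.}, 99, 1994.
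\bibitem{fischer} M.~J.~Fischer and L.~J.~Stockmeyer. Fast on-line integer multiplication. \emph{J. Comput. Syst. Sci.}, 9, 1974.
\bibitem{henzinger} M.~Henzinger, S.~Krinninger, D.~Nanongkai and T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. \emph{STOC}, 2015.
\bibitem{hu} L.~Y.~Hu. Gradual deformation and iterative calibration of Gaussian-related stochastic models. \emph{Mathematical Geology}, 32, 2000.
\bibitem{jiang} S.~Jiang, B.~Peng and O.~Weinstein. The complexity of dynamic least-squares regression. \emph{FOCS}, 2023.
\bibitem{journel} A.~G.~Journel and C.~J.~Huijbregts. \emph{Mining Geostatistics}. Academic Press, 1978.
\bibitem{legall} F.~Le Gall and F.~Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. \emph{SODA}, 2018.
\bibitem{lee} H.~Lee, O.~Mangoubi and N.~K.~Vishnoi. Online sampling from log-concave distributions. \emph{NeurIPS}, 2019.
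\bibitem{lin} J.~A.~Lin, J.~Antor\'an, S.~Padhy, D.~Janz, J.~M.~Hern\'andez-Lobato and A.~Terenin. Sampling from Gaussian process posteriors using stochastic gradient descent. \emph{NeurIPS}, 2023.
\bibitem{lotti} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23, 1983.
\bibitem{muirhead} R.~J.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{openai} OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, \url{github.com/openai/math}, 2026.
\bibitem{plackett} R.~L.~Plackett. Some theorems in least squares. \emph{Biometrika}, 37, 1950.
\bibitem{russo} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Math. Oper. Res.}, 39, 2014.
\bibitem{sankowski} P.~Sankowski. Dynamic transitive closure via dynamic matrix inverse. \emph{FOCS}, 2004.
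\bibitem{stanton} S.~Stanton, W.~J.~Maddox, I.~Delbridge and A.~G.~Wilson. Kernel interpolation for scalable online Gaussian processes. \emph{AISTATS}, 2021.
\bibitem{thompson} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem{vakili} S.~Vakili, H.~Moss, A.~Artemev, V.~Dutordoir and V.~Picheny. Scalable Thompson sampling using sparse Gaussian process models. \emph{NeurIPS}, 2021.
\bibitem{wilson} J.~T.~Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky and M.~P.~Deisenroth. Efficiently sampling functions from Gaussian process posteriors. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Exactness}
\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Fix the environment's private randomness, so that the observation in round $t$ is a function of $f_1,\dots,f_{t-1}$. Let $\G_t$ be generated by $f_1,\dots,f_t$ and by all rows appended to $Y$ in rounds $1,\dots,t$, in all blocks. Define $\G_t^-$ in the same way, but without $f_t$. The choice between steps 2 and 3 in round $t$ is $\G_t^-$-measurable, and so is the resulting $a_i$ or $V$.

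Call a row of functions \emph{$t$-fresh given $\G$} if, conditionally on $\G$, its entries are independent with law $\GP(0,k_t)$. By rotation invariance, freshness is preserved under right multiplication by a $\G$-measurable matrix with orthonormal columns.

Consider a block that begins after round $s$. Let $H_i$ be the map $H$ of Lemma~\ref{lem:mix} for $c=k_s$ and the first $i$ inputs of the block. Put $R_0=Z$ and $R_i=Z-H_iY_{1:i}$, where $Y_{1:i}$ denotes the first $i$ rows. Conditioning on observations one at a time gives the same mean as conditioning on all of them at once. Therefore, with $t=s+i$,
\begin{equation}
\label{eq:onestep}
R_i=R_{i-1}-\frac{k_{t-1}(\cdot,x_t)}{\nu_t}\,\zeta_i,
\qquad \zeta_i=R_{i-1}(x_t)+\sigma_t\xi_t\T .
\end{equation}

We prove the following invariant by induction over rounds.
\begin{quote}
If the current block has had $i\ge0$ rounds after round $t$, and $U$ is a $\G_t$-measurable orthonormal basis of $\{a_1,\dots,a_i\}^\perp$, then $R_iU$ is $t$-fresh given $\G_t$.
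\end{quote}
It holds at $t=0$. Assume it after round $t-1$, and let round $t$ be the $i$-th of its block. The vectors $a_j$ have unit length and disjoint supports, so $A=(a_1,\dots,a_{i-1})$ has orthonormal columns. Complete it to an orthogonal matrix $(A,U)$.

\emph{Revealing the new row.} Condition on $\G_{t-1}$, which fixes the new observation. The new row of $Y$ differs from $\zeta_i$ by a known vector. Revealing it is thus the same as revealing $\zeta_iA$ and $\zeta_iU$. The functions
\[
R_{i-1}a_j=f_{s+j}-\mu_s-H_{i-1}Y_{1:i-1}a_j,\qquad j<i,
\]
are known. Hence $\zeta_iA$ is a known vector plus $\sigma_t\xi_t\T A$, and is independent of the pair $(R_{i-1}U,\xi_t\T U)$. Next, the entries of $\zeta_iU$ are noisy observations at $x_t$ of the independent draws $R_{i-1}U$, with independent noises of variance $\sigma_t^2$. By \eqref{eq:onestep} and the calculation in Lemma~\ref{lem:mix}, the entries of $R_iU$ are independent draws from $\GP(0,k_t)$ and are independent of $\zeta_iU$. We conclude that
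\begin{equation}
\label{eq:fresh}
R_iU\text{ is $t$-fresh given }\G_t^- .
\end{equation}

\emph{If the round mixes.} The unit vector $a_i$ lies in the range of $U$. Complete it to an orthonormal basis $(a_i,U')$ of that range. By \eqref{eq:fresh}, $(R_ia_i,R_iU')$ is $t$-fresh given $\G_t^-$. Since $Ya_i=r$,
\[
f_t=\mu_s+H_ir+R_ia_i=\mu_t+R_ia_i .
\]
So $f_t$ has law $\GP(\mu_t,k_t)$ given $\G_t^-$, and $R_iU'$ remains fresh once $f_t$ is revealed.

\emph{If the round recycles.} Now $f_t$ is built from new randomness and has law $\GP(\mu_t,k_t)$ given everything earlier. By \eqref{eq:recycle}, the range of $V$ lies in that of $U$, and $ZV=R_iV$. By \eqref{eq:fresh}, the next pool is $t$-fresh given $\G_t$. This is the invariant for the next block, with $i=0$.

In both cases $f_t$ has the required law given $\G_t^-$. That law depends only on the observations, so it is also the law of $f_t$ given $f_1,\dots,f_{t-1}$.
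\end{proof}

\section{Cost analysis}
\label{app:cost}

Every function is stored as a coefficient vector of length at most $p$. In weight space, $p=\ell$. In function space, the coefficients refer to a dictionary consisting of all prior paths created so far and the kernel sections at the inputs seen so far, and $p$ is the final size of this dictionary. Each dictionary element is evaluated once at each input, which takes at most $np$ oracle calls. In both settings $p\ge m$, and evaluating a stored function at an input is an inner product of length at most $p$.

Put $\Gamma=p\,m^{\omega_\theta-1+\eps}$, and note that $\Gamma\ge pm\ge m^2$. A matrix product whose three dimensions are $O(p)$, $O(m)$ and $O(b)$, in any order, splits into $O(p/m)$ products with dimensions $m$, $m$ and $b$. It therefore costs $O(\Gamma)$. We call it a \emph{block product}.

\begin{lemma}
\label{lem:block}
Each block can be carried out in $O(\Gamma)$ operations.
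\end{lemma}

\begin{proof}
\emph{Entries of $Y$.} We use the dyadic schedule familiar from online multiplication \cite{fischer}. In round $i$ of the block, compute row $i$ on group $i$ directly, at cost $O(pq)$. If the block stays open, let $u$ be the largest power of two dividing $i$. With one matrix product, compute rows $i-u+1,\dots,i$ on groups $i+1,\dots,i+u$.

This supplies every entry in time. Indeed, given a row $j$ and a group $j'>j$, choose the $i\in\{j,\dots,j'-1\}$ that is divisible by the largest power of two $u$. Both $i-u$ and $i+u$ are divisible by $2u$, so $i-u<j$ and $i+u\ge j'$.

For each $u$ there are at most $b/u$ products, with dimensions $u$, $p$ and $uq$. Since $u\le m^\theta$, we have $u^{1/\theta}\le m\le p$ and $u^{1/\theta}\le um^{1-\theta}\le uq$. Let $v=\lceil u^{1/\theta}\rceil$. Each product splits into $O(puq/v^2)$ products with dimensions $u$, $v$ and $v$, each costing $O(v^{\omega_\theta+\eps/2})$. The total for this $u$ is
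\[
O\bigl(p\,bq\,v^{\omega_\theta-2+\eps/2}\bigr)=O\bigl(p\,m^{\omega_\theta-1+\eps/2}\bigr).
\]
Summing over the $\log_2b$ values of $u$ gives $O(\Gamma)$. When the block closes, one block product supplies the remaining entries of $Y$.

\emph{Mixing.} A QR factorization of $Y_i\T$ gives $a^\circ$ and a null vector in $O(qb^2)$ operations. A nonzero null vector exists because $q>i$, and it is orthogonal to $a^\circ$. Forming the new entry of $r$ and the function $Za_i$ costs $O(pq)$. Over the block these costs sum to $O(mb^2+pm)=O(\Gamma)$, as $b^2\le m$.

\emph{Rotating the pool.} Pad $(Y\T,a_1,\dots,a_{i-1})$ with zero columns to size $P\times2b$. Its Householder QR factorization takes $O(Pb^2)=O(m^2)$ operations, and gives the orthogonal factor in the form $I-T_1T_2\T$ with $T_1,T_2\in\R^{P\times2b}$ \cite{bischof}. Let $V$ be the last $P-2b$ columns of this factor. Then \eqref{eq:recycle} holds, and $ZV$ is read off from $Z-(ZT_1)T_2\T$ after two block products.

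\emph{Mean and new draws in function space.} We store $(K+D)^{-1}$ for the inputs of all closed blocks. This matrix has at most $m$ rows. The Schur complement formula adds up to $b$ rows and columns using $O(1)$ block products and $O(b^3)$ further operations. The mean costs $O(m^2)$. The $2b+1$ centered draws come from \eqref{eq:matheron} with $y=0$, using $2b+1$ new prior paths and one block product.

\emph{Mean and new draws in weight space.} If $n\le\ell$, use the same formulas with $k(x,x')=x\T x'$. Computing the new kernel entries, evaluating the new prior draws and converting the results to weight vectors are all block products.

If $n>\ell$, we instead store $F\in\R^{\ell\times\ell}$ such that $FF\T$ is the posterior covariance of $w$. Let $X$ and $D$ hold the block's inputs and noise variances. Put $U=XF$, and let $S=UU\T+D=LL\T$ be a Cholesky factorization. The mean increases by $FU\T S^{-1}r$. Following \cite{andrews}, we replace $F$ by
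\[
F(I-U\T\Lambda U),\qquad \Lambda=L^{-\top}(L+D^{1/2})^{-1}.
\]
This is a factor of the new covariance $F(I-U\T S^{-1}U)F\T$, because $\Lambda+\Lambda\T-\Lambda(S-D)\Lambda\T=S^{-1}$. To verify this identity, multiply on the left by $\Lambda^{-1}$ and on the right by $\Lambda^{-\top}$. Both sides become $(L+D^{1/2})(L+D^{1/2})\T$. New draws are products of the new factor with standard normal vectors. All of this takes $O(1)$ block products and $O(b^3)$ further operations.
\end{proof}

\begin{lemma}
\label{lem:count}
If $\E Q^2\le Cn^2m^{2\tau}$, then the number $J$ of blocks satisfies $\E J^2=O(n^2/b^2)$.
\end{lemma}

\begin{proof}
Consider round $i$ of a block that began after round $s$. By Appendix~\ref{app:exact}, the pool is $s$-fresh given $\G_s$. The block's first $i$ observations, and the event that it reaches round $i$, are determined by $\G_s$ together with groups $1,\dots,i-1$ and their simulated noises. Condition on all of these. The columns of $Y_i$ are then independent $\Nor(0,S)$ vectors, where $S$ is the predictive covariance at time $s$ of the block's first $i$ observations. This matrix is invertible since every $\nu_t$ is positive, so $a^\circ$ exists almost surely.

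For a fixed $r\ne0$, the ratio $r\T S^{-1}r\,/\,r\T(Y_iY_i\T)^{-1}r$ has law $\chi^2_{q-i+1}$ \cite[Theorem~3.2.12]{muirhead}. Thus either $a^\circ=0$ or
\[
\|a^\circ\|^2=\frac{r\T S^{-1}r}{W},\qquad W\sim\chi^2_{q-i+1}.
\]
Call the round \emph{unlucky} if $r\ne0$ and $W<q/4$. Chernoff's bound gives $\Pr(\chi^2_j\le j/2)\le(\sqrt e/2)^{j/2}$. Since $q-i+1>q/2$, a round is unlucky with probability at most $e^{-q/21}$. The number $J'$ of unlucky rounds therefore satisfies
\[
\E J'^2\le n\,\E J'\le n^2e^{-q/21}=O(n^2/b^2).
\]

The quantity $r\T S^{-1}r$ is the sum of the terms of \eqref{eq:misfit} that belong to the block so far. A block that closes before its $b$-th round has $\|a^\circ\|>1$. It therefore either ends in an unlucky round or contributes more than $q/4$ to $Q$. Hence
\[
J\le1+n/b+4Q/q+J'.
\]
Finally, $b\le n$, and $m^\tau/q\le b\,m^{\tau-1}\le1/b$ because $b^2\le m^{1-\tau}$. The claim follows.
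\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Initialization costs $O(pm)$. By Lemma~\ref{lem:block}, the total cost is $O(Jp\,m^{\omega_\theta-1+\eps})$. Recall that $b>m^\theta/2$. In weight space $p=\ell$, and Lemma~\ref{lem:count} gives (a). In function space $p\le P+n+(2b+1)J$. Lemma~\ref{lem:count} then gives $\E p=O(n)$ and $\E[Jp]=O(n^2/b)$, which proves (b).
\end{proof}

\section{Reductions from online matrix--vector multiplication}
\label{app:lower}

Let $M\in\{0,1\}^{N\times N}$ with $N$ large, and assume without loss of generality that $\eps<1$. Put $\ell=n=2N$ and $A=M/N^2$, so that $\|A\|\le1/N$. Write $w=(g,h)$ with $g,h\in\R^N$.

A \emph{session} is one run of the assumed algorithm. Its first $N$ inputs are the rows of $(-A,\,I)$. It then serves up to $J_0\le N$ \emph{probes}. The $j$-th probe takes a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$, and returns a vector $d_j$ together with the exact product $Md_j$. An \emph{idle} round has $x_t=0$ and $\sigma_t=1$, and leaves the posterior unchanged. Sessions are padded to length $n$ with idle rounds. Write $E=(e_1,\dots,e_j)$ and $\widehat E=(d_1,\dots,d_j)$.

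\begin{lemma}
\label{lem:refine}
Suppose that, with probability at least $1-e^{-N}$, the bound $\|\widehat E-E\|\le1/2$ holds throughout a session, however its probes are chosen. Then OMv can be solved with probability $1-o(1)$ using $O(N\log N/J_0)$ sessions and $O(N^2J_0\log N)$ further operations.
\end{lemma}

\begin{proof}
Given a query $v$, we maintain a residual $u$, initially $v$, and the exact value of $M(v-u)$. One refinement step goes as follows. If the current session has no probes left, start a new one, with $E$ empty. If $u$ is not in the range of $E$, probe its normalized component orthogonal to that range. Now $u=Ec$ with $c=E\T u$. Replace $u$ by $u-\widehat Ec$, and add the known vector $M\widehat Ec$ to the stored product. This takes $O(NJ_0)$ operations, and the new residual has norm
\[
\|(E-\widehat E)c\|\le\|u\|/2 .
\]
After $\lceil\log_2N\rceil+2$ steps, $\|Mu\|_\infty\le\sqrt N\|u\|\le1/4$. Comparing the stored product with $1/2$ then gives the Boolean answer. There are $O(N\log N)$ steps in all, each using at most one probe. A union bound over the sessions completes the proof.
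\end{proof}

By Markov's inequality, an expected running time of $O(N^{3-\delta})$ is enough to refute the conjecture. It remains to implement the probes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Give the first $N$ rounds $\sigma_t=0$ and $y_t=0$, and give idle rounds $y_t=0$. After the first $N$ rounds, every draw satisfies $h=Ag$ almost surely. The posterior of $g$ at that point is $\Nor(0,\Sigma)$, where
\[
\Sigma=(I+A\T A)^{-1},\qquad 0\preceq I-\Sigma\preceq N^{-2}I .
\]
Set
\[
B=\lceil40N^{(1-\tau)/2}\rceil,\qquad \eta^2=BN^\tau,\qquad J_0=\lfloor N/(2B+1)\rfloor .
\]
To probe $e_j$, run $B$ idle rounds, then one round with $x_t=(e_j,0)$, $\sigma_t=0$ and $y_t=\eta$, and then $B$ more idle rounds. Subtract the average of the first $B$ draws from the average of the last $B$, and divide by $\eta$. The result has the form $(d_j,Ad_j)$, which reveals $Md_j$. The noise-free inputs are linearly independent, so all predictive variances are positive.

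\emph{Misfit.} Only the middle rounds of the probes contribute to \eqref{eq:misfit}. With $\mathbf 1$ denoting the all-ones vector,
\[
Q=\eta^2\,\mathbf 1\T(E\T\Sigma E)^{-1}\mathbf 1\le2\eta^2J_0\le N^{1+\tau}.
\]
The assumed cost bound therefore applies to every session.

\emph{Bias.} After $j$ probes, the posterior mean of $g$ is $\bar g_j=\eta\,\Sigma E(E\T\Sigma E)^{-1}\mathbf 1$. The matrix
\[
\Sigma E(E\T\Sigma E)^{-1}-E=-(I-EE\T)(I-\Sigma)E(E\T\Sigma E)^{-1}
\]
has norm at most $2N^{-2}$. So $\beta_j=(\bar g_j-\bar g_{j-1})/\eta-e_j$ has norm at most $4N^{-3/2}$, and the matrix with columns $\beta_j$ has norm at most $4/N$.

\emph{Noise.} Write $d_j=e_j+\beta_j+\gamma_j$. By exactness, given everything seen before the $j$-th probe, $\gamma_j$ is a centered Gaussian vector with covariance at most
\[
\frac{2}{B\eta^2}I\preceq\frac{1}{800N}I .
\]
Let $G$ be the $N\times N$ matrix with columns $\gamma_j$, padded with zeros. For fixed unit vectors $v$ and $c$, successive conditioning gives $\E\exp(\lambda v\T Gc)\le\exp(\lambda^2/(1600N))$ for all real $\lambda$. Hence $\Pr(v\T Gc>1/8)\le e^{-6.25N}$. The unit sphere has a $1/4$-net of size at most $9^N$, and $\|G\|$ is at most twice the maximum of $v\T Gc$ over pairs from this net. Therefore
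\[
\Pr(\|G\|>1/4)\le81^Ne^{-6.25N}\le e^{-N}.
\]
Outside this event, $\|\widehat E-E\|\le4/N+1/4\le1/2$ throughout the session.

\emph{Total cost.} We have $J_0=\Theta(N^{(1+\tau)/2})$. Writing down a session's inputs and averaging its draws takes $O(N^2)$ operations. By Lemma~\ref{lem:refine}, the expected total cost is
\[
O\Bigl(N^{(1-\tau)/2}\log N\cdot\bigl(N^{(5+\tau)/2-\eps}+N^2\bigr)+N^{(5+\tau)/2}\log N\Bigr).
\]
Since $0\le\tau<1$, this is $O(N^{3-\delta})$ for some $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For each session, draw a hidden weight vector from the prior and generate all responses from it with $\sigma_t=1$. All inputs will have norm at most $2$. A probe is a single round with input $(e_j,0)$. If $E$ holds the earlier probes, the posterior precision before this round is
\[
\begin{pmatrix}I+A\T A+EE\T&-A\T\\-A&2I\end{pmatrix}.
\]
The change in the posterior mean is an almost surely nonzero multiple of the inverse of this matrix applied to $(e_j,0)$. It is thus a multiple of $(d,Ad/2)$, where
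\[
d=\bigl(I+EE\T+\tfrac12A\T A\bigr)^{-1}e_j .
\]
Since $(I+EE\T)e_j=e_j$, we have $\|d-e_j\|\le N^{-2}/2$. Rescale the observed change so that its first half $d_j$ satisfies $e_j\T d_j=1$. Then $\|d_j-e_j\|\le N^{-2}$, and the second half reveals $Md_j$. Hence $\|\widehat E-E\|\le1/2$ almost surely.

Take $J_0=\lfloor N^{1-\eps/2}\rfloor$. Lemma~\ref{lem:refine} uses $O(N^{\eps/2}\log N)$ sessions, each of expected cost $O(N^{3-\eps})$, and $O(N^{3-\eps/2}\log N)$ further operations. The expected total cost is $O(N^{3-\eps/2}\log N)$.
\end{proof}

\end{document}
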